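\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\lcl}{\textsf{LCL}\xspace}
\newcommand{\lcls}{\textsf{LCL}s\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\fA}{\mathcal A}
\newcommand{\fB}{\mathcal B}
\newcommand{\fF}{\mathcal F}
\newcommand{\fG}{\mathcal G}
\newcommand{\fN}{\mathcal N}
\newcommand{\fT}{\mathcal T}

\title{Exponential Speedup over Locality on Bounded-Treewidth Graphs, with a Conditional Converse, in Massively Parallel Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study locally checkable labeling (\lcl) problems in the low-space Massively Parallel Computation (\mpc) model. Brandt, Latypov and Uitto showed that most of these problems can be solved on constant-degree trees exponentially faster than in the \local model, using linear global memory. We extend their speedup to the constant-degree graphs of every minor-closed class of bounded treewidth. For node-edge-checkable \lcls, which on trees capture all \lcls, any deterministic $T(n)$-round \local algorithm yields a deterministic \mpc algorithm with $O(\log T(n)+\log\log n)$ rounds. It uses $O(n^\delta)$ local memory, $O(n)$ global memory, and unrestricted local computation.

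We also prove a converse, assuming the 1-vs-2 cycles conjecture and that the class is closed under disjoint unions. If such a problem has an $o(\log n)$-round \mpc algorithm, then its \local complexity is $n^{o(1)}$. This holds even for randomized, component-unstable algorithms with polynomial global memory. In particular, under the conjecture, every solvable \lcl on forests either takes $O(\log\log n)$ rounds or admits no $o(\log n)$-round algorithm.
\end{abstract}

\section{Introduction}

The Massively Parallel Computation (\mpc) model~\cite{KSV10} describes many machines that jointly process an input too large for any one of them. Many fast \mpc algorithms for graph problems come from distributed algorithms. In $O(\log T)$ rounds of \emph{graph exponentiation}~\cite{LW10}, every node collects its radius-$T$ ball and then evaluates a $T$-round \local algorithm. This fails when a ball does not fit on a machine, and it needs superlinear global memory even when all balls do.

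Brandt, Latypov and Uitto~\cite{BLU21} overcame both obstacles for locally checkable labeling (\lcl) problems on trees. They solve every solvable \lcl in $O(\log n)$ rounds (the \emph{high-complexity regime}), and every \lcl of \local complexity $n^{o(1)}$ in $O(\log\log n)$ rounds (the \emph{mid-complexity regime}). We address two questions that their work leaves open. Does the speedup hold on graphs with cycles? And does \emph{every} problem of polynomial \local complexity need logarithmic time?

\subsection{The \mpc Model}

An $n$-node graph with unique IDs from a polynomial range is spread over machines with $O(n^\delta)$ words of \emph{local memory}, for a constant $\delta\in(0,1)$. The sum of the local memories is the \emph{global memory}. In a round, each machine computes and then exchanges $O(n^\delta)$ words with other machines. Sorting, prefix sums and aggregation take $O(1)$ deterministic rounds with linear memory~\cite{GSZ11}.

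Local computation is unbounded, as in~\cite{BLU21,RVW18}. We take this to mean that a machine may apply any function, possibly depending on $n$, to its data. Only messages and data kept between rounds count as memory. We rely on this convention when we evaluate a \local algorithm as a black box.

An algorithm is \emph{component-stable} if, given $n$, the output on a connected component does not depend on the other components~\cite{GKU19,CDP21}. Our lower bound uses the usual hardness assumption in the following form.

\begin{conjecture}[1-vs-2 cycles]\label{conj}
For every $\delta<1$ and every polynomial bound on the global memory there is a $\gamma>0$ such that, for all sufficiently large even $\nu$, distinguishing one $\nu$-cycle from two $\nu/2$-cycles with high probability takes at least $\gamma\log\nu$ rounds.
\end{conjecture}

\subsection{The Complexity Landscapes of \local and \mpc}

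On trees, Chang and Pettie~\cite{CP19} proved that \local complexity $n^{o(1)}$ implies complexity $O(\log n)$, attained by a canonical algorithm. The mid-complexity result of~\cite{BLU21} simulates this algorithm. Chang~\cite{Cha24} began the study of the landscape on other minor-closed classes. Our proofs for these classes use no classification of \local complexities.

Balliu et al.~\cite{BBF22} extended~\cite{BLU21} to an $O(\log T)$ bound for every \lcl of \local complexity $T$ on forests. They also solve the $O(\log^* n)$ class in $O(\log\log^* n)$ rounds on all constant-degree graphs. They ask what happens beyond trees once $T$ is logarithmic, and whether the $O(\log n)$ bound can be improved. Balliu, Latypov, Maus, Olivetti and Uitto~\cite{BLM23} then solved all \lcls on forests in time logarithmic in the diameter. They exhibited one \lcl for which this is conditionally optimal, even for component-unstable algorithms.

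\subsection{Our Contributions}

Throughout, $\fG$ consists of the graphs of maximum degree at most $\Delta$ in a minor-closed class of treewidth at most $k$, where $\Delta$ and $k$ are constants. Forests, cacti, outerplanar graphs and series-parallel graphs are examples of such classes. The problem $\Pi$ is a node-edge-checkable \lcl (Section~\ref{sec:lcl}).

\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Speedup.} If $\Pi$ has a deterministic $T(n)$-round \local algorithm on $\fG$, then it has a deterministic low-space \mpc algorithm on $\fG$ with $O(\log T(n)+\log\log n)$ rounds and linear global memory. (Theorem~\ref{thm:speedup})
\end{minipage}}

\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Converse.} Assume Conjecture~\ref{conj}, and let $\fG$ be closed under disjoint unions. If $\Pi$ has an $o(\log n)$-round low-space \mpc algorithm on $\fG$ with polynomial global memory, then its deterministic \local complexity on $\fG$ is $n^{o(1)}$. (Theorem~\ref{thm:converse})
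\end{minipage}}

On forests, the speedup and the gap of~\cite{CP19} recover both main theorems of~\cite{BLU21}. On the other classes, to our knowledge, no general sublogarithmic bound was known even for $T=\Theta(\log n)$, where one ball can be the whole graph. For example, graphs of treewidth $k\ge2$ can be $2k$-colored in $O(\log^3 n)$ \local rounds~\cite{ABBE18}. For constant degree, we obtain a deterministic $O(\log\log n)$-round \mpc algorithm with linear memory.

Under the hypotheses of the converse, the two theorems show that $\Pi$ has a sublogarithmic \mpc algorithm if and only if it has a subpolynomial \local algorithm. On forests, combining them with~\cite{CP19} gives a gap in the \mpc landscape itself.

\begin{corollary}
Assume Conjecture~\ref{conj}, and consider an \lcl that is solvable on all trees of maximum degree $\Delta$. If its deterministic \local complexity on trees is $n^{o(1)}$, it can be solved on forests in $O(\log\log n)$ deterministic low-space \mpc rounds with linear global memory. Otherwise $O(\log n)$ rounds suffice, and no low-space algorithm with polynomial global memory solves it on forests in $o(\log n)$ rounds.
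\end{corollary}

The lower bound uses disconnected inputs, and we do not claim it for connected trees.

\subsection{Key Techniques and Roadmap}

Section~\ref{sec:exp} gives a form of graph exponentiation whose memory overhead is polynomial in the radius. Each node follows a heavy path in its shortest-path tree, and nodes whose paths end at the same place share one copy of their neighborhoods. Balls that grow too large are split by deleting a few nodes. The output resembles a sparse cover~\cite{AP90}. The closest \mpc technique is the balanced exponentiation of~\cite{BLM23} for forests.

Section~\ref{sec:shrink} pays for the overhead by shrinking the graph, using the graph reduction technique of Bodlaender and Hagerup~\cite{BH98}.

Section~\ref{sec:speedup} proves the speedup. Near the deleted nodes, we cut out regions with few boundary edges and replace each by one of constantly many gadgets. After $O(1)$ repetitions, every radius-$T$ view has a short description, so the \local algorithm can be evaluated. The cuts are far from the boundary edges, which lets us repair the solution afterwards. Cutting where a \local algorithm cannot notice is an idea of Chang and Pettie~\cite{CP19}.

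Section~\ref{sec:converse} proves the converse. If no consistent rule for such cuts exists, we build a graph on which \emph{every} valid solution certifies that two particular places are not connected. We hide a connectivity instance in this graph using the layered embedding of Ghaffari, Kuhn and Uitto~\cite{GKU19}. The certificate can be checked, so no stability assumption is needed.

\subsection{Further Related Work}

Gupta et al.~\cite{GLM23} extended the diameter bound of~\cite{BLM23} to dynamic programming on trees. The general lifting theorems of~\cite{GKU19,CDP21} concern component-stable algorithms and, for constant degree, give bounds of at most $\Omega(\log\log n)$. D'Amore and Lievonen~\cite{DL26} proved a counterpart of our converse in another model: on trees, an \lcl solved by an $n^{o(1)}$-dependent distribution has \local complexity $O(\log n)$.

\section{Preliminaries}

We assume that $n$ is sufficiently large. We write $B(Y,r)$ for the set of nodes within distance $r$ of a node or node set $Y$. The \emph{boundary} $\partial X$ is the set of edges with exactly one endpoint in $X$. We use the following fact several times: if every node of a connected graph is within distance $\rho$ of one of $p$ given nodes, then the diameter is less than $p(2\rho+1)$. The next lemma is standard.

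\begin{lemma}\label{lem:div}
Consider a multigraph of treewidth at most $k$ and degree at most $d$, a node set $Q$, and $\sigma\ge1$. The nodes can be partitioned into $O(1+|Q|/\sigma)$ \emph{pieces}, each with at most $\sigma$ nodes of $Q$ and at most $b=b(k,d)=3(k+1)d$ boundary edges.
\end{lemma}
\begin{proof}
Take a rooted binary tree decomposition in which each node $v$ has its own leaf, with bag $\{v\}$. For an edge $uv$, every bag between the two leaves contains $u$ or $v$. Hence a tree edge separates the endpoints of at most $(k+1)d$ edges.

Going upwards, select a tree node if more than $\sigma$ leaves of $Q$ can be reached below it without passing a selected node. This selects at most $|Q|/\sigma$ nodes, and closing the selection under lowest common ancestors at most doubles their number. Each selected node, and each component of the rest of the tree, is left by at most three tree edges. Their sets of leaves are the pieces.
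\end{proof}

\begin{corollary}\label{cor:refine}
In such a multigraph, a partition with $p$ edges between its classes can be refined, each class on its own, to a partition with $O(p)$ edges between parts and at most $b+d$ boundary edges per part.
\end{corollary}
\begin{proof}
In each class with nonempty boundary, apply Lemma~\ref{lem:div} with $\sigma=1$ and with $Q$ the endpoints of its boundary edges.
\end{proof}

\subsection{\lcl Definitions}\label{sec:lcl}

We use the \emph{node-edge-checkable} form of \lcls from~\cite{BLU21}. Half-edges carry inputs and outputs from finite sets. The problem lists the outputs allowed around a node, on an edge, and for each input. On forests every \lcl of Naor and Stockmeyer~\cite{NS95} can be put in this form. On other graphs the form excludes constraints that inspect short cycles, and we do not treat those.

The \emph{label} of an edge is the pair of outputs on its two halves. A node is \emph{satisfied} if all constraints on it and on its edges hold. Graphs in $\fG$ may carry arbitrary inputs, so $\fG$ is closed under subgraphs.

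A \local algorithm is given $n$ and must be correct on all graphs of $\fG$ with at most $n$ nodes. As usual, the IDs may come from any fixed polynomial range.

\subsection{Gadgets and Networks}

A \emph{gadget} is an input-labeled graph with an ordered list of dangling half-edges, called \emph{ports}. Each node has at most $\Delta$ half-edges. A \emph{port labeling} gives each port an edge label. Two gadgets with equally many ports can be glued by joining corresponding ports.

Gadgets $M$ and $M'$ have the same \emph{shape} if, for every $M''$, gluing $M''$ to $M$ gives a graph of $\fG$ exactly when gluing it to $M'$ does. For each number of ports there are finitely many shapes. This holds because minor-closed classes are definable in monadic second-order logic~\cite{RS04}, and such classes are recognizable~\cite{Cou90}.

A \emph{network} is a loopless multigraph whose nodes, called \emph{atoms}, carry gadgets. Its edges pair up the ports. Its \emph{expansion} is the graph obtained by joining the paired ports. Every graph is a network with single-node gadgets. Distances in a network count network edges, and deleting a network edge deletes its two ports.

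Let $X$ be a set of atoms with $p$ designated ports. The \emph{depth} of an atom is its distance, inside $X$, to the nearest atom with a designated port. It may be infinite. The \emph{$\rho$-cells} of $X$ are the components induced by the atoms of depth at most $\rho$. Each has diameter less than $p(2\rho+1)$.

\section{Graph Exponentiation with Small Overhead}\label{sec:exp}

In this section we prove the following lemma, which does not involve \lcls. We fix $s=n^{\delta/10}$.

\begin{lemma}\label{lem:exp}
Let $G$ have $m\le n$ nodes, constant treewidth and constant degree. Let $D$ be a power of two with $\log n\le D\le s$. In $O(\log D)$ deterministic rounds and $O(mD^{12})$ global memory, we can compute a set $W$ of $O(mD^{11}/s)$ nodes and a family of node sets of $G-W$, called \emph{clusters}, such that:
\begin{enumerate}
\item every radius-$D$ ball of $G-W$ has at most $s$ nodes and lies in a cluster known to its center;
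\item each cluster is stored on one machine, and the clusters have total size $O(mD^2)$.
\end{enumerate}
If all radius-$D$ balls of $G$ have at most $s$ nodes, we can take $W=\emptyset$.
\end{lemma}

Let $d\ge2$ bound the degree, let $b$ be as in Lemma~\ref{lem:div}, and put $\eta=1/((d+3)d^b)$. We ignore parallel edges. In the next two subsections, $r\le D$ is a fixed radius.

\subsection{Anchors}

Give the edges distinct positive integer names derived from the IDs, and give edge $i$ the perturbed length $1+2^{-i}$. Distinct paths from a node now have distinct lengths. The lightest $u$--$v$ path $\pi(u,v)$ is a shortest path, and its subpaths are lightest paths too. Balls always refer to unperturbed distances.

Suppose that the nodes are partitioned into sets with positive integer weights. The paths $\pi(v,u)$ with $u\in B(v,\rho)$ form a tree $\fT(v,\rho)$ rooted at $v$. Every set that meets $B(v,\rho)$ places its weight on its member nearest to $v$ in perturbed length.

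Node $v$ has \emph{class} $j$ if the weight of $\fT(v,r)$ lies in $[2^j,2^{j+1})$. Starting at $v$, walk to the child with the heaviest subtree for as long as that subtree weighs at least $\eta2^j$. The last node of the walk is the \emph{anchor} $a(v)$. All ties in this paper are broken by IDs.

\begin{lemma}\label{lem:anchor}
Let $X$ be a node set with $|\partial X|\le b$.
\begin{enumerate}
\item[(a)] If $v\in X$ has class $j$, and the nodes of $X$ carry weight at most $\eta2^j$ in $\fT(v,r)$, then $\pi(v,a(v))$ leaves $X$.
\item[(b)] For each node $z$ and each $j$, the class-$j$ nodes $v$ with $z\in\pi(v,a(v))$ have $O(D)$ distinct anchors.
\item[(c)] For each $Y\subseteq X$ and each $\rho$, there is a $Y'\subseteq Y$ with $|Y'|\le b$ and $B(Y,\rho)\setminus X\subseteq B(Y',\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\tau=\eta2^j$ and suppose that the walk stays in $X$. An \emph{exit} is a tree edge at which a path from $v$ first leaves $X$. There are at most $b$ exits. For $u$ on the walk, let $\mu(u)$ be the weight below the exits in the subtree of $u$. This subtree weighs at most $\mu(u)+\tau$, and the subtree of the heaviest child weighs at least $\mu(u)/d$.

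Thus a step of the walk either keeps all exits and leaves $\mu$ unchanged, or loses an exit and changes $\mu$ to at least $\mu/d-\tau$. The latter happens at most $b$ times. Since $\mu(v)\ge2^j-\tau$,
\[
\mu(a(v))\ge(2^j-\tau)/d^b-2\tau\ge d\tau .
\]
So $a(v)$ has a child whose subtree weighs at least $\tau$, a contradiction.

(b) Suppose such a $v$ exists. Let $\rho\le r$ be largest such that $\fT(z,\rho)$ weighs less than $2^{j+1}$. This radius does not depend on $v$, and $\rho\ge r-\operatorname{dist}(v,z)$. Suppose that a set places its weight on a node $u$ of the subtree of $a(v)$ in $\fT(v,r)$. Then $z\in\pi(v,u)$, so $u$ is also the member nearest to $z$. Moreover, $u$ lies in the subtree of $a(v)$ in $\fT(z,\rho)$. That subtree therefore weighs at least $\eta2^j$. Each of the at most $D+1$ levels of $\fT(z,\rho)$ has at most $2/\eta$ nodes with this property.

(c) For each outer endpoint $z$ of an edge of $\partial X$, put into $Y'$ a node of $Y$ nearest to $z$. Every path from $Y$ to the outside of $X$ passes through such a $z$.
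\end{proof}

\subsection{Two Ways to Group the Nodes}

First use the partition into singletons of weight one. The \emph{plain key} of $v$ is the pair of its class and its anchor. Nodes with equal plain keys form a \emph{plain group}.

\begin{lemma}\label{lem:plain}
For every node set $Y$, we have $\sum_g|B(Y\cap g,r)|=O(D^2)\,|B(Y,r)|$, where $g$ ranges over the plain groups.
\end{lemma}
\begin{proof}
Let $Q=B(Y,r)$ and fix a class $j$ that occurs in $Y$, so that $2^j\le|Q|$. If $\eta2^j<1$, the class contributes $O(|Y|)$. Otherwise apply Lemma~\ref{lem:div} with $\sigma=\eta2^j$, obtaining $O(|Q|/2^j)$ pieces.

Consider the class-$j$ nodes of $Y$ in one piece $X$. By Lemma~\ref{lem:anchor}(a), their paths to their anchors use $\partial X$. By (b), they have $O(D)$ keys. By (c), their balls cover at most $|X\cap Q|+b2^{j+1}=O(2^j)$ nodes. So the class contributes $O(D|Q|)$, and there are $O(\log n)=O(D)$ classes.
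\end{proof}

To double the radius, we need groups that suit radius $2r$ but can be computed from radius-$r$ information. For this we use the partition into plain groups, where $g$ has weight $|B(g,r)|$. Let $v$ have class $j$ for these weights, and note that $|B(v,2r)|<2^{j+1}$.

Call $g$ \emph{$j$-heavy} if its weight is at least $2^j/D^3$. If a $j$-heavy group $g$ meets $B(v,r)$, the \emph{weighted key} of $v$ is $(j,g)$ for one such $g$. Otherwise it is $(j,a(v))$, with the anchor taken for the new weights. Nodes with equal weighted keys form a \emph{weighted group}.

\begin{lemma}\label{lem:weighted}
We have $\sum_h|B(h,2r)|=O(mD^{10})$, where $h$ ranges over the weighted groups.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:plain}, the total weight is $O(mD^2)$, so there are $O(D)$ classes. Those with $2^j<D^6$ contribute $O(mD^6)$. Fix any other class $j$. Apply Lemma~\ref{lem:div} with $Q=V(G)$ and $\sigma=2^j/D^6$, obtaining $O(mD^6/2^j)$ pieces. By Lemma~\ref{lem:anchor}(c), the radius-$2r$ balls of the class-$j$ nodes of a piece $X$ cover $O(2^j)$ nodes. It suffices to show that these class-$j$ nodes have $O(D^3)$ weighted keys.

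Call a plain group \emph{exceptional} if, for some member, the path to the plain anchor contains an endpoint of an edge of $\partial X$. By (b), there are $O(D^2)$ exceptional groups. Any other plain group that meets $X$ has its anchor in $X$, and hence lies in $X$. By (a), each of its members has a radius-$r$ ball of size $O(|X|)$. By (c), the union $Y$ of these groups satisfies $|B(Y,r)|=O(|X|)$. By Lemma~\ref{lem:plain}, their total weight is $O(D^2|X|)=O(2^j/D^4)$. In particular, none of them is $j$-heavy.

Consider a key $(j,g)$ of a node of $X$. Then $g$ is exceptional or disjoint from $X$. In the second case, by (c), $g$ meets the radius-$r$ ball of one of $b$ fixed class-$j$ nodes. Each such ball meets at most $2D^3$ groups that are $j$-heavy. So there are $O(D^3)$ keys of this kind.

Now let $v\in X$ have key $(j,a(v))$. No $j$-heavy group meets $B(v,r)$, so the weight on $X$ in $\fT(v,r)$ is at most
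\[
O(D^2)\cdot2^j/D^3+O(2^j/D^4)\le\eta2^j .
\]
By (a) and (b), there are $O(D)$ keys of this kind.
\end{proof}

\subsection{The Algorithm}

We run phases $r=1,2,4,\dots,D/2$, starting with $W=\emptyset$. All balls and groups refer to the current graph $G-W$. At the start of phase $r$, all radius-$r$ balls have at most $s$ nodes, and each plain group $g$ for radius $r$ has a virtual machine that stores $B(g,r)$ with adjacency lists. For $r=1$ this is set up directly. A phase has four steps.

\begin{enumerate}
\item Every stored copy of a node learns its plain group and the weight of that group. The machine of $g$ computes the weighted keys of its members.
\item For each weighted group $h$, assemble $B(h,r)$ and then $B(h,2r)$ on a machine of $h$. Both times we use the identity $B(Y,r)=\bigcup_gB(Y\cap g,r)$, whose terms are supplied by the machines of the groups $g$.
\item If $|B(h,2r)|>s$, the machine of $h$ finds $O(|B(h,2r)|/s)$ nodes whose removal splits $B(h,2r)$ into components of at most $s$ nodes (Lemma~\ref{lem:div}). These nodes join $W$, and all their copies are informed.
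\item In the new graph, the machine of $h$ computes the plain keys for radius $2r$ of its remaining members. It sends $B(h\cap g,2r)$ to the machine of each new plain group $g$ that meets $h$.
\end{enumerate}

\paragraph{Correctness.} After Step 3, a radius-$2r$ ball is a connected subset of what remains of some $B(h,2r)$. It therefore has at most $s$ nodes, and Step 4 restores the invariant. If all radius-$D$ balls have at most $s$ nodes from the start, we omit Step 3. By Lemma~\ref{lem:weighted}, a phase adds $O(mD^{10}/s)$ nodes to $W$. The final clusters are the sets $B(g,D)$, and Lemma~\ref{lem:plain} bounds their total size.

\paragraph{Runtime and Memory.} A plain group lies in a ball of radius $r$, a weighted group lies in a ball of radius $2r$, and a ball of radius $ir$ has at most $s^i$ nodes. So a virtual machine stores, sends and receives $O(s^5)$ words. By Lemma~\ref{lem:plain}, the messages concerning $h$ in Steps 2 and 4 have total size $O(D^2)|B(h,2r)|$. By Lemma~\ref{lem:weighted}, these sizes sum to $O(mD^{12})$. Sorting and prefix sums pack the virtual machines into real ones and route the messages in $O(1)$ rounds per step. This proves Lemma~\ref{lem:exp}.

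\section{Shrinking the Graph}\label{sec:shrink}

We now free the memory that Lemma~\ref{lem:exp} needs, by adapting graph reduction~\cite{BH98}.

\begin{lemma}\label{lem:shrink}
Let $\Pi$ be solvable on $\fG$ and let $K\ge2$. In $O(\log K+\log\log n)$ deterministic rounds and $O(n)$ global memory, solving $\Pi$ on an $n$-node graph of $\fG$ reduces to solving it on a graph of $\fG$ with at most $n/K$ nodes.
\end{lemma}
\begin{proof}
Let $b=b(k,\Delta)$. Call two gadgets \emph{equivalent} if they have the same shape, and the same port labelings extend to labelings that satisfy all their nodes. Every gadget with at most $b$ ports is equivalent to one with at most $\sigma_0$ nodes, for a constant $\sigma_0$. Let $\sigma_1$ be a much larger constant. A connected set $X$ with $|X|\le\sigma_1$ and $|\partial X|\le b$ is \emph{reducible} if $|X|>\sigma_0$ or $\partial X=\emptyset$.

A \emph{step} chooses a maximal family of disjoint reducible sets. It solves and removes those with empty boundary. It replaces each of the others by a smallest equivalent gadget, reusing IDs. The graph stays in $\fG$, and a solution can be translated back in $O(1)$ rounds.

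At least half of the nodes lie in reducible sets. This is clear in components with at most $\sigma_1$ nodes. Lemma~\ref{lem:div} divides a component with $m>\sigma_1$ nodes into $O(m/\sigma_1)$ pieces of size at most $\sigma_1$. Each piece has at most $b$ components, and those that are not reducible cover $O(b\sigma_0m/\sigma_1)\le m/2$ nodes in total. By maximality, every node of a reducible set is within distance $\sigma_1$ of a chosen set. Hence a step removes a constant fraction of the nodes. So $O(\log K)$ steps suffice, and their records take $O(n)$ words.

The family is a maximal independent set in a constant-degree conflict graph, so a step takes $O(\log^*n)$ \local rounds~\cite{Lin92}. To avoid this factor, we form batches of $\lceil\log\log^*n\rceil$ steps. The endpoints of a new edge were at distance at most $2\sigma_1$ before the step. Hence a batch is a \local algorithm with $\rho=(\log^*n)^{O(1)}$ rounds. Plain graph exponentiation simulates it in $O(\log\log^*n)$ rounds with $\Delta^{O(\rho)}$ words per node. We free this memory by running the first $O(\rho)$ steps one at a time, in $o(\log\log n)$ rounds. After that, a step costs $O(1)$ rounds on average.
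\end{proof}

\section{The Speedup}\label{sec:speedup}

In this section we combine the two tools to prove our main theorem.

\begin{theorem}\label{thm:speedup}
Let $\fG$ consist of the graphs of degree at most $\Delta=O(1)$ in a minor-closed class of bounded treewidth. Let $\Pi$ be a node-edge-checkable \lcl with a deterministic $T(n)$-round \local algorithm $\fA$ on $\fG$. For every $\delta\in(0,1)$, a deterministic, component-stable \mpc algorithm with unrestricted local computation solves $\Pi$ on $\fG$ in $O(\log T(n)+\log\log n)$ rounds, using $O(n^\delta)$ local memory and $O(n)$ global memory.
\end{theorem}

\subsection{Representatives and Parameters}

Let $t$ be the least power of two with $t\ge\max\{T(n)+2,\log n\}$. We always run $\fA$ with parameter $n$. The labels that it gives to the edges at a node $v$ are determined by the subgraph induced by $B(v,t)$.

Call a graph with IDs \emph{admissible} if each radius-$t$ ball induces a graph of $\fG$ with at most $n$ nodes and distinct IDs. Each ball is then a valid instance, so $\fA$ satisfies every node of an admissible graph.

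For a gadget $M$, let $R(M)$ be the set of all port labelings that $\fA$ produces on $M$ in admissible graphs obtained by gluing $M$ to another gadget. The IDs are arbitrary, also inside $M$. The \emph{representative} of $M$ is a fixed smallest gadget $M'$ with the same shape and with $R(M')=R(M)$. For each number of ports there are $O(1)$ representatives. A representative may be large, but an atom stores only its name.

A \emph{solution} of a network is a labeling of its edges in which every atom with gadget $M$ sees a member of $R(M)$. For single-node gadgets, such a labeling solves $\Pi$. In an expansion, the $i$th node of atom $v$ has the ID $(\operatorname{ID}(v),i)$. If the expansion is in $\fG$ and has at most $n$ nodes, then running $\fA$ on it gives a solution of the network.

Let $c=\lfloor40/\delta\rfloor+1$. Define constants by $k_0=k$, $d_0=\Delta$, $k_{e+1}=2k_e+1$ and $d_{e+1}=b(k_e,d_e)+d_e$. Let $\ell$ be the least power of two with $\ell\ge13d_ct$, and put
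\[
r_e=t(4\ell)^{c-e}\quad(0\le e\le c),\qquad D=\ell r_0=t^{O(1)}.
\]
If $D>s^{1/48}$, then $\log t=\Omega(\log n)$, and Lemma~\ref{lem:shrink} with $K=n+1$ proves the theorem. So assume $D\le s^{1/48}$.

\subsection{The Algorithm}

Apply Lemma~\ref{lem:shrink} with $K=D^{12}$. Let $\fN_0$ be the resulting graph, viewed as a network, and let $S_0$ be the set of all its atoms. In epochs $e=0,\dots,c-1$ we build further networks and atom sets, maintaining the following invariants.
\begin{enumerate}
\item[(I1)] $\fN_e$ has at most $n/D^{12}$ atoms, treewidth at most $k_e$ and degree at most $d_e$. Its expansion is in $\fG$ and has at most $n$ nodes.
\item[(I2)] $|S_e|\le n/s^{e/4}$.
\item[(I3)] Every atom $v$ of $\fN_e$ with $|B(v,r_e)|>s$ is in $S_e$.
\end{enumerate}

Epoch $e$ has three steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:exp} to $\fN_e[S_e]$ with radius $D$, obtaining $W$. Let $H$ be the set of atoms within distance $r_e$ of $W$ in $\fN_e[S_e]$. Membership in $H$ can be read off the clusters.

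\item Partition $H$ into \emph{parts} by Lemma~\ref{lem:parts} below. Let $P$ be the set of edges between parts. Their ports are the designated ports of the parts. A \emph{cell} is a $6t$-cell of a part, so it has diameter less than $\ell$. A cell is \emph{good} if all its neighbors in $\fN_e$ lie in $H$.

\item For each good cell $Z$, let its \emph{core} $Y$ consist of its atoms of depth at most $3t$. Delete the edges between $Y$ and $Z\setminus Y$. The expansion of $Y$ is now a gadget $M_Y$ whose ports all belong to $P$. Replace $Y$ by one atom that carries the representative of $M_Y$ and the least ID in $Y$. The result is $\fN_{e+1}$, and $S_{e+1}$ is the set of new atoms.
\end{enumerate}

By (I2), $S_c$ is empty. By (I3), all radius-$t$ balls of $\fN_c$ have at most $s$ atoms. We collect them by Lemma~\ref{lem:exp} with $W=\emptyset$. The ball of an atom describes the radius-$t$ balls of all its nodes in the expansion. So we can evaluate $\fA$ on all edges of $\fN_c$, which gives a solution of $\fN_c$. We call this the \emph{final run}. We then undo the epochs in reverse order (Section~\ref{sec:undo}), and finally undo the shrinking.

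\subsection{Maintaining the Invariants}

\begin{lemma}\label{lem:parts}
In $O(1)$ rounds we can partition $H$ into parts, each stored on one machine, such that each atom of $W$ is a part by itself, each part is incident to at most $d_{e+1}$ edges of $P$, and $|P|=O(|S_e|D^{11}/\sqrt s)$.
\end{lemma}
\begin{proof}
All boundaries are taken in $\fN_e[H]$. We may assume $W\ne\emptyset$.

For the analysis only, apply Lemma~\ref{lem:div} to $\fN_e[H]$ with $Q=W$ and $\sigma=1$. Remove $W$ from the pieces and split them into components, which we call \emph{regions}. After the removal, a piece has at most $d_{e+1}$ boundary edges. Every region has at least one, since it is connected to $W$ in $\fN_e[H]$. So there are $O(|W|)$ regions. Following a shortest path to $W$ shows that each atom of a region is within distance $r_e$, inside the region, of an endpoint of a boundary edge. Thus a region has diameter less than $d_{e+1}(2r_e+1)\le D$, and it lies in a cluster.

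The machine of each cluster $C$ picks a set $Y_C\subseteq C\cap H$ that minimizes
\[
|\partial Y_C|+|(C\cap H)\setminus Y_C|/\sqrt s .
\]
Comparison with the empty set gives $|\partial Y_C|\le|C|/\sqrt s$. For a region $I\subseteq C$, comparison with $Y_C\cup I$ gives $|I\setminus Y_C|\le d_{e+1}\sqrt s$. Hence only $O(|W|\sqrt s)$ atoms of $H$, including those of $W$, lie in no set $Y_C$.

Make these atoms singleton classes. Assign every other atom to the first $Y_C$ that contains it, in the order of keys. An edge between two classes touches one of the singletons or lies in some $\partial Y_C$. So there are
\[
O\bigl(|W|\sqrt s+|S_e|D^2/\sqrt s\bigr)=O\bigl(|S_e|D^{11}/\sqrt s\bigr)
\]
such edges. Finally, refine each class on its machine by Corollary~\ref{cor:refine}.
\end{proof}

\begin{lemma}
Each epoch preserves (I1)--(I3).
\end{lemma}
\begin{proof}
For (I1), the expansion changes by edge deletions and by replacing gadgets with no larger ones of the same shape. New atoms have at most $d_{e+1}$ ports. To obtain a tree decomposition, add each new atom to all bags that meet its cell. Cells are connected and disjoint, so this is valid and at most doubles the bag sizes.

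For (I2), we have $|S_{e+1}|\le2|P|\le|S_e|/s^{1/4}$, since $D\le s^{1/48}$.

For (I3), write $r=r_{e+1}$, so that $r_e=4r\ell$. Suppose that an atom $v\notin S_{e+1}$ has more than $s$ atoms within distance $r$ in $\fN_{e+1}$. Below, $B$ denotes balls of $\fN_e$. Cells have diameter less than $\ell$, so $|B(v,r\ell)|>s$. By (I3) for $\fN_e$, this gives $B(v,3r\ell)\subseteq S_e$. By Lemma~\ref{lem:exp}, $B(v,r\ell)$ meets $W$, and therefore $B(v,2r\ell)\subseteq H$. It follows that every cell that meets $B(v,r)$ is good.

Consider a path of length at most $r$ from $v$ in $\fN_{e+1}$. New atoms are incident only to edges of $P$. So the path uses only old atoms of $B(v,r)$ until it first uses an edge of $P$. The atom before that edge would have depth zero in a good cell, and would have been replaced. Hence the path uses no edge of $P$ and stays in the part of $v$. That part is either a single atom or a subset of $S_e\setminus W$. In both cases such paths reach at most $s$ atoms, a contradiction.
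\end{proof}

\subsection{Undoing the Cuts}\label{sec:undo}

Let $Z$ be a good cell of epoch $e$ with core $Y$. Its \emph{seam} is the set of its edges between depths $5t$ and $5t+1$. Let $\beta$ be the labeling that $\fA$ gives to the seam in the expansion of $\fN_e$. Since $Z$ is good, $\beta$ depends only on the atoms of $Z$ with depth in $[4t,6t]$.

\begin{lemma}\label{lem:mix}
For every $\alpha\in R(M_Y)$, the edges at the atoms of $Z$ of depth at most $5t$ have a labeling that agrees with $\alpha$ on $P$ and with $\beta$ on the seam, and in which each of these atoms sees a member of $R(M)$ for its gadget $M$.
\end{lemma}
\begin{proof}
Take an admissible graph $\Gamma$ in which $\fA$ produces $\alpha$ on $M_Y$. Form $\Gamma'$ by attaching the expansion of $Z\setminus Y$ to $M_Y$ as in $\fN_e$, omitting the edges from $Z\setminus Y$ that leave $Z$. Give each node the depth of its atom, and give depth $-1$ to the nodes of $\Gamma$ outside $M_Y$. Depths of adjacent nodes differ by at most one.

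Nodes of depth at most $t$ keep their IDs from $\Gamma$. Nodes of depth above $3t$ take their IDs from the expansion of $\fN_e$. The nodes in between get distinct fresh IDs. These avoid all other IDs on $Z$, and the $O(n)$ IDs within distance $t$ of the ports in $\Gamma$.

Consider a radius-$t$ ball of $\Gamma'$. Either all its depths are at most $3t$, or all exceed $t$. In the first case it is a ball of $\Gamma$. In the second case it induces a subgraph of the expansion of $\fN_e$. In both cases its IDs are distinct, because those that are not fresh come from a single valid instance. So $\Gamma'$ is admissible.

Run $\fA$ on $\Gamma'$. Nodes of depth zero have the same radius-$t$ balls as in $\Gamma$, so the ports get $\alpha$. Nodes of depth $5t$ have the same balls as in the expansion of $\fN_e$, so the seam gets $\beta$. Every atom of depth at most $5t$ appears in $\Gamma'$ with all its ports, so it sees a member of its relation.
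\end{proof}

\paragraph{Correctness.} The atoms of $Z$ with depth in $[4t,6t]$ are not altered in epoch $e$. They belong to no later set $S_{e'}$, so they are never altered afterwards. Hence the final run labels the seam with $\beta$. Undoing a later epoch only relabels edges inside the cells of that epoch, so the seam still carries $\beta$ when we come to undo epoch $e$.

At that point we have a solution of $\fN_{e+1}$. The atom that replaced $Y$ sees some $\alpha\in R(M_Y)$. The machine storing $Z$ finds a labeling as in Lemma~\ref{lem:mix} by exhaustive search. We do this for all good cells in parallel. The labels on $P$ and on the seams do not change, and all other atoms keep their gadgets and labels. We obtain a solution of $\fN_e$. The solution of $\fN_0$ solves $\Pi$, and Lemma~\ref{lem:shrink} transfers it to the input graph.

\paragraph{Runtime and Memory.} The shrinking and the $c+1$ calls of Lemma~\ref{lem:exp} take $O(\log D)=O(\log T(n)+\log\log n)$ rounds. All other steps take $O(1)$ rounds. Each gadget is a single node or a representative, possibly with some ports deleted, so an atom takes $O(1)$ words. By (I1), every call of Lemma~\ref{lem:exp} uses $O(n)$ words. Given $n$, every choice depends only on the connected component in which it is made, so the algorithm is component-stable. This proves Theorem~\ref{thm:speedup}.

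\section{Hardness of the High-Complexity Regime}\label{sec:converse}

In this section we prove the converse.

\begin{theorem}\label{thm:converse}
Assume Conjecture~\ref{conj}. Let $\fG$ be as in Theorem~\ref{thm:speedup} and closed under disjoint unions, and let $\Pi$ be a node-edge-checkable \lcl. Suppose that a randomized \mpc algorithm $\fB$ solves $\Pi$ on $\fG$ with probability at least $1/2$ in $o(\log n)$ rounds, with $O(n^\delta)$ local memory for some $\delta<1$ and polynomial global memory. Then the deterministic \local complexity of $\Pi$ on $\fG$ is $n^{o(1)}$.
\end{theorem}

\subsection{Complete Families}

Fix a constant $p\ge\Delta$ and integers $n,L\ge1$. A \emph{claim} is a pair $(M,R)$ of a gadget with at most $p$ ports and a set of port labelings. An atom carrying this claim is \emph{satisfied} if it sees a member of $R$. The \emph{type} of the claim consists of $R$ and the shape of $M$. The number $q$ of types is a constant. Let $\fF_0$ contain one claim for each single-node gadget, in which $R$ lists the labelings that satisfy the node.

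Let $\fF\supseteq\fF_0$ be a family of claims. A \emph{challenge} for $\fF$ is a network $X$ of at most $n$ atoms carrying claims from $\fF$, in which at most $p$ ports are left unpaired. These are its designated ports. We require that the expansion $G_X$, with the unpaired ports deleted, is in $\fG$.

In this section, a \emph{cell} is an $(L+1)$-cell of $X$. The gadget $M_Z$ of a cell $Z$ is its expansion, where we keep the unpaired ports and delete the edges to $X\setminus Z$. A \emph{response} gives each cell $Z$ a set $R_Z$ of port labelings of $M_Z$, such that every choice of one member from each $R_Z$ extends to a labeling that satisfies all atoms of $X$. If there are no cells, this just says that $X$ is satisfiable.

The family $\fF$ \emph{answers} $X$ if, for some response, every $(M_Z,R_Z)$ has the type of a claim in $\fF$. It is \emph{$(p,n,L)$-complete} if it answers all its challenges.

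\begin{lemma}\label{lem:tolocal}
Suppose that for all constants $p\ge\Delta$ and $\varepsilon\in(0,1]$, a $(p,n,\lceil n^\varepsilon\rceil)$-complete family exists for all large $n$. Then $\Pi$ has deterministic \local complexity $n^{o(1)}$ on $\fG$.
\end{lemma}
\begin{proof}
We use the following form of ball carving. For $\theta\in(0,1)$, one can deterministically partition a graph into connected clusters of diameter $O(\theta^{-1}\log n)$, cutting at most a $\theta$ fraction of the edges, in $\theta^{-1}\log^{O(1)}n$ \local rounds. This follows by running sequential ball growing along a network decomposition of a power graph~\cite{GKM17,RG20}.

Fix an integer $c$. Put $d_0=\Delta$, $d_{i+1}=b(k,d_i)+d_i$ and $L=\lceil n^{1/c^2}\rceil$. Take a $(d_c,n,L)$-complete family $\fF$. Before stage $i=0,\dots,c-1$ we have a network over $\fF$ with treewidth at most $k$, degree at most $d_i$, and expansion in $\fG$. Initially this is the input graph.

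In stage $i$, carve the network with $\theta$ a small constant times $n^{-1/c}$, and refine the clusters by Corollary~\ref{cor:refine}. Each part, with its boundary edges as unpaired ports, is a challenge. Take a response by which $\fF$ answers it. Replace the part by one atom per cell $Z$, carrying a claim of $\fF$ of the same type as $(M_Z,R_Z)$.

The new network is a minor of the old one and has degree at most $d_{i+1}$. Its expansion arises by taking a subgraph and exchanging gadgets of equal shape, so it is in $\fG$. By the definition of a response, a labeling that satisfies the new network extends, part by part, to one that satisfies the old network.

Every cell has a designated port, so the number of atoms drops by a factor greater than $n^{1/c}$. After $c$ stages the network is empty, and extending backwards solves $\Pi$. Cells have diameter $O(L)$, so a round on one network costs $O(L)$ rounds on the previous one. The total is $O(L^cn^{1/c})\log^{O(1)}n=n^{2/c+o(1)}$ rounds, and $c$ was arbitrary.
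\end{proof}

\subsection{A Graph on Which Every Solution Has a Conflict}

Suppose that no $(p,n,L)$-complete family exists. We build a tree of families with root $\fF_0$. At each tree node $\fF$, fix a challenge $X_\fF$ that $\fF$ does not answer. For each response to it, create a child by adding the claims $(M_Z,R_Z)$ to $\fF$. Each added claim counts as a new object. A child has more types than its parent, so the depth is at most $q$. The number of children is bounded by a constant. Hence the tree has $O(1)$ nodes, and all gadgets and graphs $G_{X_\fF}$ have at most $n^{q+1}$ nodes.

For $K\ge2$, let $U$ be the disjoint union of the following graphs, over all tree nodes $\fF$:
\begin{itemize}
\item the graph $G_{X_\fF}$;
\item for each cell $Z$ of $X_\fF$, exactly $K-2$ \emph{padding copies} of $M_Z$ with the ports deleted.
\end{itemize}
Then $U\in\fG$ and $|U|=O(Kn^{q+1})$.

These graphs are built from atoms, whose gadgets are again built from atoms, down to single nodes. An \emph{occurrence} is an atom, at any level of this nesting, that has all its ports in $U$. A labeling of $U$ \emph{respects} $\fF$ if it satisfies every occurrence of a claim of $\fF$.

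For a cell $Z$, let $Z_i$ be the set of its atoms of depth $i$. Let $\alpha$ label the ports of $M_Z$, and let $\beta$ label the edges between $Z_L$ and $Z_{L+1}$. We call $\alpha$ and $\beta$ \emph{compatible} if they extend to a labeling that satisfies all atoms of $Z_0,\dots,Z_L$.

Consider a triple $(\fF,Z,o)$, where $Z$ is a cell of $X_\fF$ and $o$ is an occurrence of a claim added for $Z$ at a child of $\fF$. There are $O(|U|)$ such triples. Note that $o$ lies in a graph that belongs to a proper descendant of $\fF$. The triple is a \emph{conflict} of a labeling if the labeling respects $\fF$, and its labels on the ports of $o$ are incompatible with its labels between $Z_L$ and $Z_{L+1}$ in $G_{X_\fF}$.

\begin{lemma}\label{lem:conflict}
Every correct solution of $\Pi$ on $U$ has a conflict.
\end{lemma}
\begin{proof}
The solution respects $\fF_0$. Let $\fF$ be a deepest tree node that it respects. For each cell $Z$ of $X_\fF$, let $\beta_Z$ be its labels between $Z_L$ and $Z_{L+1}$ in $G_{X_\fF}$. Let $R_Z$ be the set of port labelings compatible with $\beta_Z$.

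The atoms of $X_\fF$ of depth greater than $L$ are occurrences, so they are satisfied. Given one member of each $R_Z$, we can satisfy the remaining atoms cell by cell without changing any $\beta_Z$. So the sets $R_Z$ form a response. The corresponding child of $\fF$ is not respected. Hence some occurrence $o$ of one of its new claims $(M_Z,R_Z)$ sees a labeling outside $R_Z$, and $(\fF,Z,o)$ is a conflict.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By Lemma~\ref{lem:tolocal}, it suffices to refute the following: for some constants $p$ and $\varepsilon$ and infinitely many $n$, there is no $(p,n,L)$-complete family, where $L=\lceil n^\varepsilon\rceil$. Fix such an $n$. Put $\nu=2n^a$ and $K=2\nu$, and build $U$. We choose the integer constant $a$ so large that $|U|^\delta$ and $n^{q+1}$ are both $O(\nu^{(1+\delta)/2})$. This is the local memory of our reduction.

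Run $\fB$ on $U$ with the nodes numbered uniformly at random, and with the input laid out in sorted order. By Lemma~\ref{lem:conflict}, some fixed triple $(\fF,Z,o)$ is a conflict of the output with probability $\Omega(1/|U|)$. We use this triple from now on.

\emph{Testing a product of permutations.} Let $\varphi_1,\dots,\varphi_{L+1}$ be permutations of $[K]$, let $\varphi=\varphi_{L+1}\circ\dots\circ\varphi_1$, and let $x,y\in[K]$. Take $K$ copies of the expansion of each $Z_i$. Join copy $u$ of $Z_{i-1}$ to copy $\varphi_i(u)$ of $Z_i$ in the same way as in $Z$. This gives $K$ disjoint copies of $M_Z$. Complete the graph as follows.
\begin{enumerate}
\item To the ports of copy $x$ of $Z_0$, attach the rest of the graph of $U$ that contains $o$. Delete the unpaired ports of all other copies of $Z_0$.
\item To copy $y$ of $Z_{L+1}$, attach the rest of $G_{X_\fF}$.
\item Add all other graphs of $U$, except for the padding copies for $Z$.
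\end{enumerate}
Number the nodes randomly by sorting on random keys. All of this takes $O(1)$ rounds.

Now run $\fB$. The graph may lie outside $\fG$, so we abandon the run if it exceeds its time or memory bounds. Message loads can be counted before delivery with constant overhead. We report ``$\varphi(x)\ne y$'' if the output passes both of the following checks, which take $O(1)$ rounds.
\begin{enumerate}
\item[(i)] All atoms in copy $x$ of $Z_0$ and in all copies of $Z_1,\dots,Z_L$ are satisfied.
\item[(ii)] The port labels at copy $x$ of $Z_0$ are incompatible with the labels on the edges that enter copy $y$ of $Z_{L+1}$ from depth $L$.
\end{enumerate}

If $\varphi(x)=y$, both labelings in (ii) lie on the same copy of $M_Z$. Then (i) shows that they are compatible, so we never report.

If $\varphi(x)\ne y$, the graph is isomorphic to $U$. The copy of $M_Z$ through $x$ corresponds to $o$, the copy through $y$ corresponds to $Z$ in $G_{X_\fF}$, and the other $K-2$ copies correspond to the padding copies. So the input of $\fB$ has the distribution considered above. The atoms in (i) are occurrences of claims of $\fF$. Hence we report whenever $(\fF,Z,o)$ is a conflict, which has probability $\Omega(1/|U|)$.

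Run $O(|U|\log\nu)$ independent tests for every pair $(x,y)$ in parallel. With high probability, the pairs that are never reported are exactly those with $\varphi(x)=y$. Thus we can multiply up to $L+1$ permutations of $[K]$ in $o(\log\nu)$ rounds with polynomial global memory.

\emph{Counting the cycles.} Given one $\nu$-cycle or two $\nu/2$-cycles, number the $K=2\nu$ directed edges. Let $\psi$ send each directed edge to the next one along its cycle. Then $\psi^{\nu/2}$ is the identity exactly when there are two cycles. Since $L=\nu^{\Omega(1)}$, the number $\nu/2$ has $O(1)$ digits in base $L+1$. So $O(1)$ products of at most $L+1$ permutations yield $\psi^{\nu/2}$. This decides the instance in $o(\log\nu)$ rounds for infinitely many even $\nu$, contradicting Conjecture~\ref{conj}.
\end{proof}

\end{document}
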